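# Exact Coordination of Strongly Convex Subsystems in Near-Linear Time under a Dual Growth Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinated model predictive control of a system of systems requires the solution of a quadratic program in which $M$ locally constrained subsystems share $m$ linear coupling constraints. The known exact linear-time method needs scalar coordination parameters and the explicit solution of every local problem, and its constant grows exponentially with $m$.

This paper removes these three restrictions for strongly convex local costs and equality coupling, provided that the dual function grows quadratically around its optimizer with known constants. Let $q$ bound $m$ and the size of each local problem, and let $\kappa$ be the ratio of a curvature bound for the dual function to its growth constant. A randomized algorithm finds the exact optimizer with an expected $q^{O(1)}M\log(2M)\log^2(2\kappa)$ real arithmetic operations and calls to a solver for linear programs of size $O(q)$. The bound involves no bit size, nondegeneracy assumption or complementarity margin. If one subsystem is unconstrained and can supply every coupled product, then $\kappa$ does not depend on the local constraints at all. The main step shows that a subsystem can summarize its exponentially large parametric solution by an affine model with a certified error, which has to be revised only $q^{O(1)}$ times.

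## I. Introduction

A system of systems (SoS), such as a microgrid or a production site, consists of many locally managed units that exchange a few products. In model predictive control (MPC) of an SoS, a block-structured quadratic program (QP) has to be solved at each sampling instant. Preferably, the local models should stay with their owners.

There are two established approaches. The first one iterates on prices for the coupled products. First-order and cutting-plane iterations scale well with the number of subsystems, but they give approximate solutions. The number of iterations needed to identify the optimal active set depends on the distance from the optimal price to the boundaries of the critical regions, and this distance can be arbitrarily small. Dual Newton methods [2], [3] use the piecewise quadratic structure, but I know of no polynomial bound on their iteration count that is independent of such distances.

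The second approach solves the local problems parametrically [4]. Novoselnik, Spudić and Baotić [1] showed that, with scalar coordination parameters, the slices of the local value functions turn the coordination problem into a separable QP. Multidimensional search [5], [6] solves this QP exactly, in time linear in the total number of pieces. The constant is exponential in the number $m$ of coupling constraints, and the number of pieces can be exponential in the size of a subsystem. A scalar parameter also excludes a reference that varies over the prediction horizon. The question left by [1] is whether exact coordination can remain nearly linear in the number of subsystems when these restrictions are dropped.

Related exact methods do not answer it. The near-linear algorithm for block-structured linear programs (LPs) in [7] is exponential in the number of linking constraints. Clarkson's sampling method [8] applies to many constraints on few variables, whereas here every subsystem contributes to the objective. Tardos-type bounds, recently extended to separable QPs [9], depend on the constraint matrix, and so does the oracle algorithm of [10]. The strongly polynomial algorithm announced in [11] concerns linear objectives.

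This paper gives a positive answer for strongly convex subsystems under a dual growth condition. The main contributions are:

- An algorithm for coordination parameters of any dimension, whose expected work is proportional to $M\log M$, polynomial in $m$ and in the subsystem size, and polylogarithmic in the dual condition number $\kappa$ (Theorem 1). No off-line solution is used.
- A construction of local affine models with certified errors. A subsystem needs only polynomially many such models, whatever its real data are (Proposition 1).
- A sampling scheme that charges the work of the coordinator to revisions of these models (Section IV).

Several ingredients have known ancestors. Bounds on products of primal and dual variables are standard in interior point theory, see e.g. [12]. The rule of Section III-C is a form of doubling search, and it faces the same credit assignment problem as the learning of boxes in [13]. Lemma 2 is a multiplicative relative of Goemans' lemma on geometrically decreasing sums [14], proved by a pigeonhole argument of the kind used in [15]. The sampling step follows [8] and [16].

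Section II states the problem and the result. Section III constructs the local models, and Section IV describes the coordinator. Section V gives an example and Section VI concludes. Two auxiliary proofs are in the Appendix.

## II. Problem Setup

Subsystem $i\in\{1,\dots,M\}$ has the variable $x_i=(U_i,\Theta_i)$, which contains its inputs and its coordination parameters. Once the local parameters, such as the initial state, have been measured, its cost is $J_i(x_i)=\frac12x_i^TQ_ix_i+c_i^Tx_i$ and its constraint set is a polyhedron $\mathcal X_i$.

### Coordination problem

The problem to be solved is

$$
\min\ \sum_{i=1}^M J_i(x_i)\quad\text{s.t.}\quad x_i\in\mathcal X_i,\qquad \sum_{i=1}^M A_ix_i=b\in\mathbb R^m. \tag{1}
$$

Throughout, the integer $q\ge3$ bounds $m$, the dimension of each $x_i$, and the number of inequalities that define each $\mathcal X_i$. The Euclidean norm is written $|\cdot|$, and $\mathcal B(\lambda,r)$ is a closed Euclidean ball.

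**Assumption 1.** Each $\mathcal X_i$ is nonempty and each $Q_i$ is positive definite.

For a price $\lambda\in\mathbb R^m$, let $x_i(\lambda)$ minimize $J_i(x)-\lambda^TA_ix$ over $\mathcal X_i$. The imbalance

$$
G(\lambda)=\sum_i A_ix_i(\lambda)-b
$$

is the gradient of the negated dual function, so it is monotone. If $G(\lambda^\star)=0$, then the vectors $x_i(\lambda^\star)$ solve (1).

### Growth condition

**Assumption 2.** $G$ has a zero $\lambda^\star$, and numbers $r_0,\sigma>0$ are given such that $|\lambda^\star|\le r_0$ and

$$
G(\lambda)^T(\lambda-\lambda^\star)\ge\sigma|\lambda-\lambda^\star|^2\qquad\text{for all }\lambda\in\mathcal B(\lambda^\star,r_0).
$$

Define

$$
\omega_i=\operatorname{tr}(A_iQ_i^{-1}A_i^T),\qquad \kappa=\frac1\sigma\sum_i\omega_i .
$$

It is shown below that $\sum_i\omega_i$ is a Lipschitz constant of $G$. Hence $\kappa\ge1$.

**Remark 1.** Suppose that some subsystem is unconstrained and satisfies $A_iQ_i^{-1}A_i^T\succeq\sigma I$. Then $G$ is $\sigma$-strongly monotone, and Assumption 2 holds with any positive $r_0\ge|G(0)|/\sigma$. In this case $\kappa$ depends only on the matrices $Q_i$ and $A_i$. More generally, suitable $r_0$ and $\sigma$ exist whenever (1) has a unique coupling multiplier, because $G$ is then a piecewise affine convex gradient with a unique zero. The value of $\sigma$ may then depend on the local constraints.

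An *operation* is a real arithmetic operation, a comparison, a square root, or the draw of a uniform random index. A *small LP* has $O(q)$ variables and constraints.

**Theorem 1.** *Under Assumptions 1 and 2, a randomized algorithm terminates with probability one and returns the exact optimizer of (1). The expected number of operations and small LPs that it uses is at most*

$$
q^{O(1)}\,M\log(2M)\,\log^2(2\kappa). \tag{2}
$$

*The same bound holds for the expected number of real numbers exchanged between the coordinator and the subsystems.*

**Remark 2.** Given an LP algorithm with a polynomial operation count, such as the one announced in [11], the bound (2) counts operations alone. Theorem 1 itself does not depend on [11]. No claim is made about the bit size of intermediate numbers.

## III. Solution Method

The controller has two levels. The coordinator keeps a ball that contains $\lambda^\star$. Each subsystem supplies an affine model of its response on that ball, together with an error bound, and it is asked for its true response only when this error matters. This section deals with a single subsystem.

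### A. Normal form and local models

Write $Q_i=L_iL_i^T$ and substitute $p=L_i^Tx_i/\sqrt{\omega_i}$. Up to a constant, the priced local cost becomes $\frac{\omega_i}2|p-y_i-B_i\lambda|^2$, where

$$
B_i=L_i^{-1}A_i^T/\sqrt{\omega_i},\qquad y_i=-L_i^{-1}c_i/\sqrt{\omega_i}.
$$

The spectral norm of $B_i$ is at most one, and

$$
G(\lambda)=\sum_i\omega_iB_i^TP_i(\lambda)-b, \tag{3}
$$

where $P_i(\lambda)$ is the projection of $y_i+B_i\lambda$ onto a polyhedron $\{p: C_ip\le e_i\}$. In particular, $P_i$ is 1-Lipschitz. A subsystem with $\omega_i=0$ is uncoupled and is solved once, by one such projection.

The implicit equalities of each polyhedron can be found with $q$ small LPs. Passing to orthonormal coordinates on the affine hull preserves (3), after a change of $b$, and preserves $\|B_i\|\le1$. It is therefore assumed that $C_ip<e_i$ has a solution. The index $i$ is dropped for the rest of this section.

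A *model* consists of an affine map $\hat P$, an affine subspace $\mathcal A\subseteq\mathbb R^m$ and a number $f\ge0$. Its *error function* is

$$
E(\lambda)=\big(\operatorname{dist}(\lambda,\mathcal A)^2+f^2\big)^{1/2}.
$$

This function is 1-Lipschitz, and $E(\lambda)^2$ is a positive semidefinite quadratic form in $(\lambda,1)$. The model is *valid* on a set if $|P(\lambda)-\hat P(\lambda)|\le2E(\lambda)$ there. Fix

$$
\varepsilon=2^{-2q-10}.
$$

A *request* is a pair $(\hat\lambda,r)$ with $r>0$ and $|\hat\lambda-\lambda^\star|\le r$. The first request is always *admissible*. A later one is admissible if

$$
r\le\varepsilon E(\hat\lambda), \tag{4}
$$

where $E$ is the error function of the most recent model. Note that (4) puts $E(\hat\lambda)$ and $E(\lambda^\star)$ within a factor 2 of each other.

**Proposition 1.** *A subsystem can answer each admissible request with a model valid on $\mathcal B(\hat\lambda,r)$, using $q^{O(1)}$ operations and small LPs, in such a way that no sequence of admissible requests has more than $\Gamma=O(q^9\log^3q)$ terms.*

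The proof occupies the rest of this section.

### B. Primal–dual bounds

Consider triples $w=(\lambda,p,\mu)$ that satisfy the stationarity equation

$$
p+C^T\mu=y+B\lambda. \tag{5}
$$

Put $s=e-Cp$ and $z(w)=(s,\mu)$, a vector with at most $2q$ entries. Let $\mathcal W$ be the polyhedron of triples with (5) and $z(w)\ge0$. Define

$$
\gamma(w)=s^T\mu,\qquad \langle w,w'\rangle=s^T\mu'+s'^T\mu .
$$

A point of $\mathcal W$ with $\gamma(w)=0$ is a *solution*, and it has $p=P(\lambda)$. Lemma 5 in the Appendix computes a solution at any given price with $q^{O(1)}$ operations and small LPs. For the analysis, fix a solution $w^\star$ at $\lambda^\star$ and write $z^\star=z(w^\star)$.

Any three triples that satisfy (5) obey

$$
(s-\hat s)^T(\mu'-\hat\mu)=(p-\hat p)^T\big[(p'-\hat p)-B(\lambda'-\hat\lambda)\big]. \tag{6}
$$

For $w'=w$ this reads

$$
\gamma(w)+\gamma(\hat w)-\langle w,\hat w\rangle=|p-\hat p|^2-(p-\hat p)^TB(\lambda-\hat\lambda). \tag{7}
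$$

Taking for $\hat w$ a solution at the price of $w$ gives

$$
|p-P(\lambda)|^2\le\gamma(w)\qquad\text{for all }w\in\mathcal W. \tag{8}
$$

For $\hat w\in\mathcal W$ and $\rho>0$, define the polyhedron

$$
\mathcal N(\hat w,\rho)=\{w\in\mathcal W:\ |\lambda-\hat\lambda|_\infty\le\rho,\ \ |p-\hat p|_\infty\le\rho,\ \ \langle w,\hat w\rangle\le\rho^2\}.
$$

Let $u_j(\hat w,\rho)$ be the supremum of $z_j$ over it, and split $u=(u^s,u^\mu)$ in the same way as $z$.

**Lemma 1.** *Let $\hat w$ be a solution with $|\hat\lambda-\lambda^\star|\le\rho$, and let $u=u(\hat w,\rho)$.*

1. *$w^\star\in\mathcal N(\hat w,\rho)$, and hence $z^\star\le u$.*
2. *All $u_j$ are finite and positive, and $(u^s)^Tu^\mu\le3q^2\rho^2$.*
3. *$u_j$ is within a factor $9q^2$ of $u_j(w^\star,\rho)$. Moreover, $u_j(w^\star,\rho)\le u_j(w^\star,t\rho)\le t^2u_j(w^\star,\rho)$ for $t\ge1$.*

*Proof.* 1) The Lipschitz property gives $|p^\star-\hat p|\le\rho$, and (7) gives $\langle w^\star,\hat w\rangle\le\rho^2$.

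2) For $w,w'\in\mathcal N(\hat w,\rho)$, identity (6) yields

$$
s^T\mu'\le s^T\hat\mu+\hat s^T\mu'+2q\rho^2\le3q\rho^2. \tag{9}
$$

Thus $u^s_ju^\mu_j\le3q\rho^2$ for each $j$, once finiteness is known.

The slack $s$ is bounded on $\mathcal N(\hat w,\rho)$ because $p$ is. Let $p^\circ$ have slack $s^\circ>0$. Then $s^{\circ T}\mu=\hat s^T\mu+(\hat p-p^\circ)^TC^T\mu$ is bounded by (5), so $\mu$ is bounded too.

For positivity, project $y+B\hat\lambda$ onto a slightly shrunk polyhedron, and then slightly increase all multipliers, adjusting $p$ by (5). This gives a point of $\mathcal W$ with $z>0$. Points close to $\hat w$ on the segment towards it lie in $\mathcal N(\hat w,\rho)$.

3) By part 1 and (9), $\mathcal N(\hat w,\rho)\subseteq\mathcal N(w^\star,3q\rho)$. The same holds with $\hat w$ and $w^\star$ exchanged. For any solution $w^0$ and any $w\in\mathcal N(w^0,t\rho)$, the point $w^0+t^{-2}(w-w^0)$ lies in $\mathcal N(w^0,\rho)$, and its $z$ is at least $t^{-2}z(w)$. Both statements follow. ∎

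### C. Counting scales

Fix a vector $\xi\in\mathbb R^n$ and an integer $\delta\ge2$. Call $x>0$ *$\delta$-tame* if it is within a factor $2^\delta$ of $|F(\xi)/F'(\xi)|$ for some integer polynomials $F,F'$ of degree at most $\delta$ whose coefficient vectors have $\ell_1$-norm at most $2^\delta$. A quotient of two $\delta$-tame numbers is $2\delta$-tame.

**Lemma 2.** *A sequence of $\delta$-tame numbers with $x_1\ge2$ and $x_{k+1}\ge x_k^{3/2}$ has $O(n\log(n\delta))$ terms, for every $\xi\in\mathbb R^n$.*

The proof is in the Appendix. Here $\xi$ lists the entries of $B,C,e,y$ and $w^\star$, so $n=O(q^2)$. *Tame* will mean $\delta$-tame for a fixed $\delta=q^{O(1)}$. Lemma 2 then gives a bound $K=O(q^2\log q)$, which applies to sequences of quotients of tame numbers.

A positive optimal value of a small LP is a ratio of two determinants of order $O(q)$ in the LP data. It is therefore tame whenever these data are rational functions of $\xi$ with polynomial degree and polynomial logarithmic norm. Together with Lemma 1(3), this shows that

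$$
\text{if }\rho\text{ is tame and }|\hat\lambda-\lambda^\star|\le\rho,\text{ then each }u_j(\hat w,\rho)\text{ is tame}. \tag{10}
$$

Here $\hat w$ is a solution at $\hat\lambda$, and $\delta$ grows by a polynomial factor. The step (10) is applied only once and is never iterated. Note that $\hat\lambda$ is an arbitrary real vector and is not part of $\xi$.

The subsystem guesses bounds on the unknown vector $z^\star$ by a *doubling rule*. It keeps positive vectors $v\le v^0$ with $z^\star\le v$, initially equal. Its guess is

$$
V_j=v_j^2/v_j^0\le v_j .
$$

Two updates are allowed.

- A *cut* replaces one $v_j$ by a positive number $x$ with $z^\star_j\le x\le V_j/2$.
- A *restart* sets $v^0\leftarrow v$. It is allowed only if $z^\star_j>V_j$ for some $j$.

The index $j$ responsible for a restart does not have to be known. After a restart, $V=v\ge z^\star$.

**Lemma 3.** *If the initial entries of $v$ and all numbers used in cuts are tame, then there are $O(q^2K^2)$ updates.*

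*Proof.* A cut at $j$ changes the ratio $R=v^0_j/v_j$ to at least $2R^2$. By Lemma 2, there are at most $2qK$ cuts between consecutive restarts.

Assign each restart to an index $j$ with $z_j^\star>V_j$. Then $z_j^\star>0$ and $v_j<v_j^0$, so $j$ has been cut since the last restart. Hence $R'=v_j^0/z_j^\star\ge2$. The restart replaces $R'$ by $v_j/z_j^\star<\sqrt{R'}$, and $R'$ never increases. Apply Lemma 2 to the values of $R'$ just before these restarts, in reverse order. At most $K$ restarts are assigned to $j$, so there are at most $2qK$ restarts in all. ∎

### D. Odd requests: face models

Start with a solution $w$ at $\hat\lambda$, and with $h=r$. Repeat the following step.

Let $\mathcal F$ be the affine space given by (5) and by $z_j=0$ for all $j$ with $z_j(w)=0$. Points of $\mathcal F$ with $z\ge0$ are solutions. Let $\mathcal A$ be the projection of $\mathcal F$ onto the price space, and let $\pi:\mathcal A\to\mathcal F$ be an affine right inverse that maps the price of $w$ to $w$. Among the functions $z_j\circ\pi$ with $z_j(w)>0$, find a zero $\lambda'\in\mathcal A$ nearest to the price of $w$. If there is none within distance $h$, stop. Otherwise set $w\leftarrow\pi(\lambda')$ and double $h$.

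Each move gives a solution with fewer positive coordinates, so there are at most $q$ moves. The ball of radius $h$ around the price of $w$ always contains $\mathcal B(\hat\lambda,r)$.

Let $\Pi$ be the orthogonal projection onto the final $\mathcal A$. For $\lambda\in\mathcal B(\hat\lambda,r)$, the point $\Pi\lambda$ is within $h$ of the price of $w$, so $\pi(\Pi\lambda)$ is a solution. Let $\hat P(\lambda)$ be its $p$-component, and put $f=0$. This model is valid because $P$ is 1-Lipschitz, and

$$
E(\lambda^\star)=\operatorname{dist}(\lambda^\star,\mathcal A)\le2^qr. \tag{11}
$$

If $E(\lambda^\star)=0$, no further request is admissible. Otherwise $E(\lambda^\star)$ is tame, since the $\infty$-norm distance from $\lambda^\star$ to $\mathcal A$ is the value of a small LP with data from $\xi$.

Face models alone give no polynomial bound on the number of requests. Their role is to supply tame radii.

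### E. Even requests: interpolation models

At an even request, put $\rho=\varepsilon E(\hat\lambda)$, where $E$ belongs to the preceding face model. By (4), $\rho\ge r$ and $\rho$ is tame. Compute a solution $\hat w$ at $\hat\lambda$, the polyhedron $\mathcal N=\mathcal N(\hat w,\rho)$, and $u=u(\hat w,\rho)$. By (10), the entries of $u$ are tame.

Between even requests, the subsystem stores the state of the doubling rule, a *base point* $\bar w\in\mathcal W$, a list $\mathcal L=(w^1,\dots,w^k)$ of points of $\mathcal W$, and a number $\tau$. Let $\mathcal A$ be the affine hull of the prices $\bar\lambda,\lambda^1,\dots,\lambda^k$.

**Algorithm 1** (even request).

1. At the first even request, set $v^0=v=u$, $\mathcal L=\emptyset$ and $\tau=\infty$. At later ones, apply the first case that holds, using the stored $\bar w$ and $\mathcal A$.
   - (a) Some $w\in\mathcal L\cup\{\bar w\}$ has $z_j(w)>2u_j$ for some $j$. Make the cut $v_j\leftarrow u_j$, empty $\mathcal L$, and set $\tau=\infty$.
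   - (b) $\operatorname{dist}(\hat\lambda,\mathcal A)\ge\rho/(4\varepsilon)$. Append $\bar w$ to $\mathcal L$ and set $\tau=\rho/(48\varepsilon)$.
   - (c) Otherwise, change nothing.
2. Find a new base point $\bar w\in\mathcal N$ with $z(\bar w)\le V$. If there is none, restart the doubling rule and then find one.
3. Let $\Pi$ be the orthogonal projection onto the new $\mathcal A$. Writing $\Pi\lambda=\bar\lambda+\sum_l\alpha_l(\lambda^l-\bar\lambda)$, return

$$
\hat P(\lambda)=\bar p+\sum_l\alpha_l(p^l-\bar p),\qquad f^2=\gamma(\bar w)+g^2,\qquad g=17q^2\rho\sqrt{\rho/\tau}.
$$

In Step 2, infeasibility and Lemma 1(1) imply $z^\star\not\le V$. The restart is thus allowed, and $w^\star$ is feasible afterwards.

The guess $V$ decreases only in case (a), which empties the list. Consequently, after Step 2,

$$
z(w)\le V\quad\text{and}\quad z(w)\le2u\qquad\text{for all }w\in\mathcal L\cup\{\bar w\}. \tag{12}
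$$

The first inequality shows that the cut in (a) is allowed. Since $\bar w\in\mathcal N$, we also have $z(\bar w)\le u$, and $\bar\lambda$ is within $q\rho$ of every point of $\mathcal B(\hat\lambda,\rho)$.

The proof below maintains one more invariant:

$$
\tau\ge16q^2\rho,\qquad \Big|\sum_l\alpha_l(\lambda^l-\lambda^\star)\Big|\ge\tau\|\alpha\|_1\quad\text{for all }\alpha. \tag{13}
$$

It holds trivially when the list is empty.

**Lemma 4.** *If (13) holds, the model of Step 3 is well defined and valid on $\mathcal B(\hat\lambda,\rho)$.*

*Proof.* By (13),

$$
\Big|\sum_l\alpha_l(\lambda^l-\bar\lambda)\Big|\ge(\tau-q\rho)\|\alpha\|_1\ge\frac\tau2\|\alpha\|_1 .
$$

So the coefficients in Step 3 are unique and affine in $\lambda$. Put $\theta=8q^2\rho/\tau\le\frac12$. For $\lambda\in\mathcal B(\hat\lambda,\rho)$ we have $|\Pi\lambda-\bar\lambda|\le q\rho$, and therefore $\|\alpha\|_1\le\theta/(4q)$.

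The coefficients $\alpha_l$ may be negative, so a correction is needed to stay in $\mathcal W$. Let $w^{\rm a}\in\mathcal N$ be the average of points that attain the bounds $u_j$. Then $u/(2q)\le z(w^{\rm a})\le u$. Consider

$$
w=\bar w+\theta(w^{\rm a}-\bar w)+\sum_l\alpha_l(w^l-\bar w).
$$

The coefficient of $\bar w$ lies in $[0,1]$. By (12),

$$
0\le\frac{\theta u}{2q}-2\|\alpha\|_1u\le z(w)\le z(\bar w)+2\theta u .
$$

Thus $w\in\mathcal W$, and Lemma 1(2) gives $\gamma(w)\le\gamma(\bar w)+18q^2\theta\rho^2$.

The price of $w$ is within $2\theta\sqrt q\rho$ of $\Pi\lambda$, and its $p$-component is within the same distance of $\hat P(\lambda)$. By (8) and the Lipschitz property,

$$
|P(\lambda)-\hat P(\lambda)|\le\operatorname{dist}(\lambda,\mathcal A)+\sqrt{\gamma(\bar w)}+6q\sqrt\theta\,\rho .
$$

The last term is at most $g$, so the sum is at most $2E(\lambda)$. ∎

*Proof of Proposition 1.* Consider two consecutive even requests. Let $\rho,\tau,\bar w,\mathcal A,g,E$ refer to the model built at the first, and let $\rho',u'$ refer to the second. The odd request between them has radius at most $2\varepsilon E(\lambda^\star)$. By (11),

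$$
\rho'\le2^{q+2}\varepsilon^2E(\lambda^\star)\le\varepsilon E(\lambda^\star). \tag{14}
$$

Put $d=\operatorname{dist}(\lambda^\star,\mathcal A)$, so that $d\le|\bar\lambda-\lambda^\star|\le q\rho$. Assume that (13) held at the first request.

*Case (a).* The list is emptied, so (13) holds.

*Case (b).* Here $d\ge\rho'/(8\varepsilon)$. Consider

$$
Y=\sum_l\alpha_l(\lambda^l-\lambda^\star)+\beta(\bar\lambda-\lambda^\star),\qquad a=\|\alpha\|_1+|\beta|>0.
$$

If $\|\alpha\|_1\ge|\beta|/2$, then (13) gives

$$
|Y|\ge(\tau-2q\rho)\|\alpha\|_1\ge\tau a/6\ge da/6.
$$

Otherwise $t=\beta+\sum_l\alpha_l$ satisfies $|t|\ge a/3$. Since $\lambda^\star+Y/t\in\mathcal A$, we get $|Y|\ge da/3$.

In both cases $|Y|\ge a\rho'/(48\varepsilon)$. As $1/(48\varepsilon)\ge16q^2$, the invariant (13) holds for the extended list.

*Case (c).* Since (a) fails, Lemma 1(2) gives

$$
\gamma(\bar w)\le4(u'^s)^Tu'^\mu\le12q^2\rho'^2.
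$$

Since (b) fails, $d\le\rho'/(4\varepsilon)+\rho'$. By (14), $\rho'/\varepsilon\le d+\sqrt{\gamma(\bar w)}+g$, which forces $g\ge\rho'/(2\varepsilon)$. Hence the list is nonempty, and

$$
\rho'\le34q^2\varepsilon\rho\sqrt{\rho/\tau}\le\rho\sqrt{\rho/\tau},\qquad\text{so}\qquad \tau/\rho'\ge(\tau/\rho)^{3/2}. \tag{15}
$$

In particular, (13) is preserved.

It remains to count. By Lemma 3, case (a) occurs $O(q^2K^2)$ times. By (13), the vectors $\lambda^l-\lambda^\star$ are linearly independent, so case (b) occurs at most $m$ times between occurrences of (a). Case (c) needs a nonempty list. The numbers $\tau$ and $\rho$ are tame, so by (15) and Lemma 2, case (c) occurs at most $K$ times in a row. The total number of requests is $O(q^3K^3)=O(q^9\log^3q)$.

Each answer takes one local solution, $O(q)$ small LPs and linear algebra in dimension $O(q)$. ∎

## IV. Efficient Coordination Algorithm

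### A. Approximating the imbalance

By monotonicity along rays from $\lambda^\star$, Assumption 2 holds on $\mathcal B(\lambda^\star,2qr_0)$ with the constant $\sigma/(2q)$. Multiply $G$, $b$ and all $\omega_i$ by $2q/\sigma$, and put $\Omega=2q\kappa$. Then $\sum_i\omega_i\le\Omega$, and on this ball

$$
G(\lambda)^T(\lambda-\lambda^\star)\ge|\lambda-\lambda^\star|^2,\qquad |\lambda-\lambda^\star|\le|G(\lambda)|\le\Omega|\lambda-\lambda^\star|. \tag{16}
$$

The coordinator keeps an *estimate* $(\lambda^{\rm c},r)$ with $|\lambda^{\rm c}-\lambda^\star|\le r$. It starts from $(0,r_0)$, never increases $r$, and stops as soon as $r=0$.

All requests have the form $(\lambda^{\rm c},2qr)$, and one is sent to every subsystem at the start. Models are used only at points of the current ball $\mathcal B(\lambda^{\rm c},qr)$. If $(\lambda^\circ,r^\circ)$ is any earlier estimate, such a point is within $qr+r+r^\circ\le2qr^\circ$ of $\lambda^\circ$. Hence all models are valid at these points, and (16) applies there as well.

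For a set $S$ of subsystems, define

$$
G_S(\lambda)=\sum_{i\in S}\omega_iB_i^TP_i(\lambda)+\sum_{i\notin S}\omega_iB_i^T\hat P_i(\lambda)-b,
$$

$$
E_S(\lambda)=2\Big(\Omega\sum_{i\notin S}\omega_iE_i(\lambda)^2\Big)^{1/2}.
$$

The function $E_S$ is convex and $2\Omega$-Lipschitz. By the Cauchy–Schwarz inequality and (16),

$$
|G(\lambda)-G_S(\lambda)|\le E_S(\lambda),\qquad |\lambda-\lambda^\star|\le|G_S(\lambda)|+E_S(\lambda). \tag{17}
$$

The subsystems outside $S$ enter only through one affine map and one quadratic form. Once these two sums are stored, evaluating $G_S$ and $E_S$ takes $|S|$ local solutions and $(|S|+1)q^{O(1)}$ further operations.

**Proposition 2.** *There is a procedure HALVE$(S)$ that uses $O(q^2\log\Omega)$ evaluations of $G_S$ and $E_S$ and has one of two outcomes.*

- *It succeeds and halves $r$. The new estimate then satisfies $E_S(\lambda^\star)\le3\Omega r$.*
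- *It fails and leaves the estimate unchanged. In that case $r\le32\Omega E_S(\lambda^\star)$.*

*Proof.* Put $\eta=r/(16\Omega)$. Run the central-cut ellipsoid method [17], or bisection if $m=1$, starting from $\mathcal B(\lambda^{\rm c},2r)$. At a center $\lambda$, apply the first rule that holds.

1. If $|\lambda-\lambda^{\rm c}|>2r$, cut with the normal $\lambda-\lambda^{\rm c}$.
2. If $E_S(\lambda)>\eta$, cut with $\nabla E_S(\lambda)$.
3. If $|G_S(\lambda)|\le r/4$, succeed with the estimate $(\lambda,r/2)$.
4. Otherwise, cut with $G_S(\lambda)$.

Report failure if a normal is zero, or after more than $2m(m+1)\ln(128\Omega^2)$ cuts.

The estimate in rule 3 is correct by (17). It also gives $E_S(\lambda^\star)\le\eta+2\Omega(r/2)\le3\Omega(r/2)$.

Suppose that $E_S(\lambda^\star)\le\eta/2$. We show that every $x\in\mathcal B(\lambda^\star,\eta/(4\Omega))$ strictly satisfies every cut. This is clear for rule 1. For rule 2, it follows from convexity and $E_S(x)\le\eta$.

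In rule 4, $|G(\lambda)|\ge3r/16$, so $h=|\lambda-\lambda^\star|\ge3\eta$ by (16). Therefore

$$
G_S(\lambda)^T(x-\lambda)\le-h^2+\eta h+\frac{\eta}{4\Omega}(\Omega h+\eta)<0 .
$$

Thus no normal is zero, and all ellipsoids contain a ball of radius $r/(64\Omega^2)$. Each cut reduces the volume by a factor of at least $e^{1/(2m+2)}$, so the procedure succeeds within the allowed number of cuts. Failure therefore implies $E_S(\lambda^\star)>r/(32\Omega)$. ∎

### B. Recursion on the dominant errors

Write $E_i(\lambda)^2=(\lambda,1)^TH_i(\lambda,1)$ with $H_i\succeq0$. Set

$$
k=32(m+1),\qquad t=\big\lceil\log_2\big(2^9q\sqrt k\,\Omega^2/\varepsilon\big)\big\rceil=O(q+\log\kappa).
$$

**Algorithm 2** (REDUCE$(S)$).

If $S=\emptyset$, write $E_\emptyset(\lambda)=|D(\lambda,1)|$ with a square matrix $D$. Solve the small LP

$$
\min\big\{|G_\emptyset(\lambda)|_\infty+|D(\lambda,1)|_\infty:\ |\lambda-\lambda^{\rm c}|_\infty\le r\big\}.
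$$

At the minimizer $\lambda$, put $r'=|G_\emptyset(\lambda)|+E_\emptyset(\lambda)$. Adopt the estimate $(\lambda,r')$ if $r'<r$, and return.

If $S\ne\emptyset$, repeat the following *iteration*.

1. Draw a multiset $R$ of $k$ independent uniform elements of $S$. Let $S'=\{i\in S: H_i\not\preceq\sum_{j\in R}H_j\}$. Draw again until $|S'|\le|S|/4$.
2. Call REDUCE$(S')$.
3. Call HALVE$(S)$ $t$ times. If one of these calls fails, return.
4. Send the request $(\lambda^{\rm c},2qr)$ to every $i\in S$ for which it is admissible, and store the new models.

The two sums over the complement of $S$ are passed as arguments. Those for $S'$ are obtained by adding the terms of $S\setminus S'$. A call never changes a model outside its own set. The coordinator runs REDUCE$(\{1,\dots,M\})$.

**Proposition 3.** *The following statements hold.*

1. *When REDUCE$(S)$ returns, $r\le32\Omega E_S(\lambda^\star)$.*
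2. *Consider an iteration that completes Step 4. In terms of the models at its start, put $e^\star=\max_{j\in R}E_j(\lambda^\star)$. Then every $i\in S$ with $E_i(\lambda^\star)\ge e^\star$ receives a new model during this iteration.*

*Proof.* 1) For $S\neq\emptyset$, this is Proposition 2. For $S=\emptyset$, the new estimate is correct by (17). The point $\lambda^\star$ is feasible for the LP, and $|G_\emptyset(\lambda^\star)|\le E_\emptyset(\lambda^\star)$. Hence

$$
r'\le2\sqrt{m+1}\,E_\emptyset(\lambda^\star)\le32\Omega E_\emptyset(\lambda^\star).
$$

2) Every $i\in S\setminus S'$ has $E_i(\lambda^\star)\le\sqrt k\,e^\star$, and its model is not changed by Step 2. Therefore

$$
E_{S'}(\lambda^\star)\le E_S(\lambda^\star)+2\Omega\sqrt k\,e^\star .
$$

Let $r$ be the radius after Step 3, so that the radius after Step 2 was $2^tr$. Part 1 and Proposition 2 give

$$
2^tr\le32\Omega\big(3\Omega r+2\Omega\sqrt k\,e^\star\big).
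$$

By the choice of $t$, this implies $e^\star\ge3qr/\varepsilon$.

Now let $E_i(\lambda^\star)\ge e^\star$. Either the model of $i$ was replaced during Step 2, or it still satisfies $E_i(\lambda^{\rm c})\ge e^\star-r\ge2qr/\varepsilon$. In the latter case the request in Step 4 is admissible. ∎

### C. Complexity

*Proof of Theorem 1.*

*Sampling.* Let $H^{(1)},\dots,H^{(k+1)}$ be positive semidefinite matrices of order $m+1$ with sum $H$, and let $H^+$ be the pseudoinverse. If $H^{(l)}\not\preceq H-H^{(l)}$, then $\operatorname{tr}(H^+H^{(l)})>\frac12$. These traces sum to at most $m+1$, so this happens for at most $2(m+1)$ indices.

By exchangeability, one draw in Step 1 therefore has

$$
\mathbb E|S'|\le\frac{2(m+1)}{k+1}|S|\le\frac{|S|}{16}.
$$

By Markov's inequality, the draw is accepted with probability at least $3/4$.

Call a draw *good* if at least $|S|/(4k)$ members of $S$ satisfy $E_i(\lambda^\star)\ge e^\star$. A draw is good whenever it misses the $\lceil|S|/(4k)\rceil-1$ members with the largest errors at $\lambda^\star$. This has probability at least $3/4$. Hence, conditionally on the past, the accepted draw of an iteration is good with probability at least $1/2$.

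*Termination.* By Proposition 1, at most $\Gamma M$ models are ever issued. By Proposition 3(2), every completed iteration issues at least one. Each call therefore has at most $\Gamma M+1$ iterations, and nonempty sets occur only at depths $h\le\log_4M$. So the algorithm terminates with probability one.

At the top level $E_S\equiv0$, and HALVE cannot fail while $r>0$. The algorithm thus ends with $r=0$, that is, with $\lambda^{\rm c}=\lambda^\star$. One more local solution per subsystem gives the optimizer of (1).

*Work.* Let $W_h$ be the sum of $|S|$ over all iterations at depth $h$, and put $W_{-1}=4M$. Iterations at the same depth are disjoint in time. By Proposition 3(2), those that are good and completed contribute at most $4k\Gamma M$ to $W_h$.

Each call has one iteration that is not completed. These iterations contribute at most $W_{h-1}/4$. Since each iteration is good with conditional probability at least $1/2$,

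$$
\tfrac12\,\mathbb EW_h\le4k\Gamma M+\tfrac14\,\mathbb EW_{h-1}.
$$

By induction, $\mathbb EW_h\le16k\Gamma M$. The sum over all depths is $O(k\Gamma M\log(2M))$.

Apart from its recursive call on a nonempty set, an iteration makes $O(tq^2\log\Omega)$ evaluations. Its expected cost is $|S|\,q^{O(1)}\log^2(2\kappa)$ operations and small LPs. This proves (2).

Each message is a price, a request, a response $A_ix_i(\lambda)$, or the affine map $B_i^T\hat P_i$ together with $H_i$ and $\omega_i$. Each contains $O(m^2)$ numbers, so the same bound applies to the communication. ∎

## V. Illustrative Example

Consider a grid-connected microgrid like the one in [1], in which $M$ devices exchange electricity and heat. Let the references vary over a horizon of $N$ steps. Each device then has at least $N$ coordination parameters, and there are $m=2N$ balance constraints. The method of [1] does not apply to this problem.

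Suppose that the device costs are strongly convex, with $Q_i\succeq\alpha A_i^TA_i$ for some $\alpha>0$. Then $\omega_i\le m/\alpha$. Model the external grids as one more, unconstrained subsystem, whose supply $x_0\in\mathbb R^m$ costs a linear tariff plus $\frac\beta2|x_0|^2$. Remark 1 applies with $\sigma=1/\beta$, and

$$
\kappa\le m(1+M\beta/\alpha).
$$

Let $N$ and the device sizes be bounded by $q$. For a fixed ratio $\beta/\alpha$, Theorem 1 gives the exact optimal inputs with expected work $q^{O(1)}M\log^3(2M)$. If the grid connection grows with the microgrid, so that $\beta/\alpha=O(1/M)$, the work is $q^{O(1)}M\log(2M)$.

These bounds are uniform over initial states, demands and polyhedral device constraints. In particular, they hold for degenerate constraints, and for optimal prices that lie on or arbitrarily close to the boundaries of critical regions. No numerical experiments were carried out.

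## VI. Conclusion

For strongly convex subsystems with equality coupling and known quadratic dual growth, exact coordination takes expected work nearly linear in the number of subsystems. The work is polynomial in the number of coupling constraints and in the size of a subsystem, and polylogarithmic in $\kappa$. The coordination parameters can have any dimension, and no parametric solution has to be computed or transmitted.

The result does not contain that of [1], whose algorithm is deterministic, communicates once per sampling instant, and needs no growth constant. The polynomial in $q$ obtained here has a high degree, so the theorem is a statement about complexity rather than a practical solver. This paper does not settle whether the dependence on $\kappa$ can be removed, or whether linear local costs can be allowed, while the work remains nearly linear in $M$ and polynomial in $q$.

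## Appendix

*Proof of Lemma 2.* Discard the first $O(\log\delta)$ terms, so that the remaining ones exceed $2^{3\delta}$, and then keep every fourth term. Each kept term $x$ has an associated value $R=|F(\xi)/F'(\xi)|$ in $[x^{2/3},x^{4/3}]$. Since $(3/2)^4>4$, these values satisfy

$$
R_1\ge2,\qquad R_{l+1}\ge R_l^2 .
$$

Let there be $N$ of them. Choose signs so that $R_l=F_l(\xi)/F'_l(\xi)$ with positive numerator and denominator.

By induction, $R_1\cdots R_l\le R_l^2/2$, so $R_{l+1}\ge2R_1\cdots R_l$. Any two of the $2^N$ products $\prod_{l\in I}R_l$, $I\subseteq\{1,\dots,N\}$, therefore differ by a factor of at least 2. It follows that the $2^{2^N}$ subset sums of these products are distinct.

Multiply all these sums by $\prod_lF_l'(\xi)$. Each becomes the value at $\xi$ of an integer polynomial of degree at most $N\delta$ and $\ell_1$-norm at most $2^{N+N\delta}$. Distinct values come from distinct polynomials. Such a polynomial has at most $(N\delta+1)^n$ coefficients, and each coefficient has at most $2^{N+N\delta+2}$ possible values. Hence

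$$
2^N\le(N+N\delta+2)(N\delta+1)^n\le2(N\delta+1)^{n+1},
$$

which gives $N=O(n\log(n\delta))$. ∎

**Lemma 5.** *For a subsystem in the normal form of Section III-A, a solution at a given price can be computed with $q^{O(1)}$ operations and small LPs.*

*Proof.* In this proof the price is fixed, and $\mathcal W$ and $\mathcal N$ denote their slices at that price. Let $w^\star$ be a solution in this slice.

*Bounds.* Let $\hat w\in\mathcal W$ have $\hat\gamma=\gamma(\hat w)>0$. Put $\mathcal N=\mathcal N(\hat w,\sqrt{\hat\gamma})$, and let $u$ be the vector of suprema of $z$ over $\mathcal N$. By (7),

$$
|p^\star-\hat p|^2+\langle w^\star,\hat w\rangle=\hat\gamma,
$$

so $w^\star\in\mathcal N$. The proofs of (9) and of finiteness in Lemma 1(2) still apply. Thus $z^\star\le u$, the vector $u$ is finite, and $(u^s)^Tu^\mu\le3q^2\hat\gamma$.

*Descent.* Find any $w\in\mathcal N$ with one small LP. By (7), $\gamma(w)\le q\hat\gamma$. For $\alpha=1/(2q)$,

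$$
\gamma\big((1-\alpha)\hat w+\alpha w\big)\le(1-\alpha)\hat\gamma+\alpha^2q\hat\gamma=\Big(1-\frac1{4q}\Big)\hat\gamma .
$$

*Rounding.* By (5), $z(w)$ determines $w$. If $w\in\mathcal W$ is not a vertex, there is a nonzero direction that preserves (5) and all zero coordinates of $z(w)$. Scale it so that the largest relative change of a coordinate equals one and is a decrease. The resulting move creates a new zero and at most doubles the other coordinates. After at most $2q$ moves we reach a vertex $w'$ with $z(w')\le4^qz(w)$.

*Iteration.* Stop whenever a point of $\mathcal W$ with $\gamma=0$ is found. Take any point of $\mathcal W$, compute its bounds $u$, and start the doubling rule with $v^0_j=v_j=u_j+1$. Let $\xi$ list the data, the price, $w^\star$ and this initial vector. Then repeat the following steps.

1. Find $w\in\mathcal W$ with $z(w)\le V$, restarting first if there is none. Round it to a vertex $w'$.
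2. Starting from $w'$, make $O(q^2)$ descent steps to reach $\hat w$ with $\hat\gamma<\gamma(w')/(12q^216^q)$. Compute its bounds $u$.
3. Choose $j$ with $z_j(w')>2\cdot4^qu_j$, and make the cut $v_j\leftarrow z_j(w')/(2\cdot4^q)$.

The index in step 3 exists, since otherwise $\gamma(w')\le12q^216^q\hat\gamma$. The new value of $v_j$ exceeds $u_j\ge z_j^\star$ and is at most $V_j/2$, so the cut is allowed. It is tame because $w'$ is a vertex. By Lemma 3, the process stops after $O(q^2K^2)$ repetitions. ∎
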